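# When every measure is impure: small faithful graphs for linear latent variable models with centered random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rules for discovering hidden variables, such as those of Silva (2006), start from constraints that hold exactly. If every measure is slightly impure, there may be no such constraint. We study acyclic linear models with any number of hidden variables, under two assumptions. Each coefficient is an arbitrary scale times an independent draw from a fixed mean-zero density with finite fourth moment. Each variable owes at least a fixed fraction of its expected variance to its own error.

We prove that such a model has a summary DAG of bounded size, built from its own variables. With high probability, on a core that includes the observed variables, the model is close to a model on this DAG and strongly faithful to it. This holds for any finite family of polynomial constraints on covariances and total effects, and on higher cumulants when these are also random. Consequently, every exactly valid identification rule expressed by such constraints, under a mild condition on the hidden variables it names, remains approximately valid uniformly over all graphs. The bounds are not explicit. The theorem fails whenever the coefficient law has nonzero mean.

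## 1 CONTRIBUTION

In a linear latent variable model, each vertex $v$ of a directed acyclic graph (DAG) carries a variable

$$X_v=\sum_{u\to v}\lambda_{uv}X_u+\sqrt{\omega_v}\,e_v, \tag{1}$$

where the errors $e_v$ are independent and standardized. Only $n$ of the variables are observed.

Methods for learning these models rest on *identification rules*. A rule says that if the graph entails certain constraints on the observed moments, and does not entail certain others, then some hidden variables exist or some effects take known values. Silva et al. (2006) gave rules for pure measures, and Silva (2006, 2010) gave rules for some impure ones. Later work uses rank constraints (Sullivant et al., 2010; Dong et al., 2024) and higher cumulants (Schkoda et al., 2024).

Consider Case 1 of Silva (2006). Six measures load on two latents, and one pair of measures has correlated errors. A pattern of tetrad constraints certifies that both latents exist and fixes their correlation. Now add a million minor hidden variables, connected to the measures, the latents and each other. The graph need not entail any constraint, so the rule is silent. Yet a sample may show the same pattern as before. Is the estimate still close to the correlation of two real variables?

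Continuity does not settle this, because the minor variables may jointly account for much of every covariance. Thomson (1916) showed that many small causes can imitate one factor, and Robins and Wasserman (1999) raised numerous weak confounders as an objection to causal discovery in general. Robins et al. (2003) proved that faithfulness gives no guarantee that is uniform over parameter values.

Known uniform guarantees assume strong faithfulness (Zhang and Spirtes, 2003; Colombo et al., 2012), which often fails (Uhler et al., 2013), or weaken it while excluding hidden confounders (Spirtes and Zhang, 2014). Proofs that faithfulness is typical concern a fixed graph and give no margin uniform over graphs (Spirtes et al., 2000; Boeken et al., 2024). The closest modeling idea is that of Bucur et al. (2017), who put priors on weak and strong coefficients in a small fixed model.

We look for a guarantee with two properties:

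1. it needs no pure measures, no bound on the number of hidden variables, and no gap between strong and weak edges;
2. it explains all the accepted constraints by *one* graph on variables that really exist, so that conclusions drawn from different constraints can be combined.

This paper provides such a guarantee for independent mean-zero coefficients and non-negligible errors. It holds in the worst case over graphs and edge scales, and with high probability over the coefficients. It applies to arbitrary polynomial constraints, so no separate robustness analysis is needed for each rule.

## 2 MAIN RESULTS

We begin with the model. Fix the observed set $O=\{1,\dots,n\}$, a number $\kappa\in(0,1)$, and the highest order $d\ge2$ of moments to be used.

A *design* is a finite DAG $G$ whose vertices include $O$, with a nonzero real scale $s_{uv}$ on each edge and a variance $\omega_v>0$ at each vertex. Observed variables may cause hidden ones. We assume:

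- **(A1)** $\lambda_{uv}=s_{uv}\xi_{uv}$. The $\xi_{uv}$ are independent draws from a fixed density with $E\xi=0$, $E\xi^2=1$ and $E\xi^4<\infty$.
- **(A2)** $\omega_v\ge\kappa\,E[\mathrm{Var}(X_v)]$ for every $v$, where the expectation is over the coefficients.
- **(A3)** The moments $Ee_v^{2d}$ are at most a fixed constant. If $d>2$, the laws of the errors are themselves drawn from a fixed prior, independently of each other and of the coefficients. Under this prior the cumulants $(\gamma_3,\dots,\gamma_d)$ have a joint density.

For covariance methods take $d=2$. Then (A3) only bounds the kurtosis, and Gaussian errors are allowed. Constants may depend on $n,d,\kappa$ and the fixed objects in (A1) and (A3), but never on the design.

The total effect $b_{uv}$ is the sum, over directed paths from $u$ to $v$, of the products of their coefficients, with $b_{vv}=1$. For a set $W$ of variables, $S(W)$ is the array of their total effects and joint cumulants of orders $2,\dots,d$. Covariances are written $\sigma_{uv}$.

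A *constraint* is a polynomial $f$ in such entries that is unit-free: rescaling the variables multiplies $f$ by a product of powers of the scale factors. Tetrad differences and other covariance minors are examples. A DAG *entails* $f$ if $f$ vanishes in every linear model on that DAG. Since linear models can be rescaled, every entailed polynomial identity is a sum of entailed constraints.

We always compute $|f|$, and distances between arrays, after standardizing the variables. Distance means the largest difference between entries. All proofs are in the appendix.

### 2.1 A small faithful graph

**Theorem 1** *Assume (A1)–(A3). Let $\mathcal F$ be a finite set of constraints and let $\delta>0$. There are $K$ and $\varepsilon>0$ with the following property. For every design $G$ there are a DAG $H$ with at most $K$ vertices and a core $W$, with $O\subseteq W\subseteq V(H)\subseteq V(G)$, such that*

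1. *every edge of $H$ corresponds to a directed path of $G$;*
2. *$H$ and its subgraph induced on $W$ entail the same constraints on $O$;*

*and, with probability at least $1-\delta$,*

3. *the true $S(W)$ is within $\delta$ of the array $S(W)$ of some linear model on $H$;*
4. *for every $f\in\mathcal F$, applied to any tuple from $W$, the true model has $|f|\le\delta$ if $H$ entails $f$, and $|f|>\varepsilon$ if it does not.*

The graph $H$ does not depend on the draw of the parameters. Item 4 is strong faithfulness, obtained as a conclusion. It refers to $H$, while $G$ itself may be complete.

Discarding the weak variables would not prove the theorem, since together they may transmit the whole of a large effect. We show instead that they contribute only two things in the limit: independent noise, and independent Gaussian additions to the coefficients among the strong variables. Neither can create a constraint that has no graphical explanation.

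The use of compactness follows graph limit theory (Lovász and Szegedy, 2007). Gaussian limits of many weak terms are familiar from wide random networks (Neal, 1996) and low-influence polynomials (Mossel et al., 2010).

### 2.2 Identification rules

A *rule* has a premise and a conclusion. The premise is a pair $F_0,F_1$ of finite sets of constraints on $O$. The conclusion is a pair $E_0,E_1$ of finite sets of constraints on $O$ and a tuple $T$ of further variables. The tuple may be empty.

Background knowledge is a class $\mathcal G$ of DAGs. We require that if $G\in\mathcal G$, then $\mathcal G$ contains every DAG $H$ with $O\subseteq V(H)\subseteq V(G)$ that satisfies item 1. Examples are all DAGs, those that respect a time order on $O$, and those in which no observed variable causes a hidden one. The assumption that every latent has pure children does not qualify.

The rule is *exactly valid* if every DAG in $\mathcal G$ that entails all of $F_0$ and none of $F_1$ has a tuple $T$ at which it entails all of $E_0$ and none of $E_1$. This is the usual notion of validity under faithfulness.

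The rule is *anchored* if a DAG that entails none of $F_1$ cannot entail all of $E_0$ at a tuple containing an isolated hidden vertex. In other words, its identities tie the variables it names to the data. Rules with empty $T$ are always anchored.

The rule is *uniformly valid* if for every $\delta>0$ there is $\varepsilon>0$ with the following property. Every design with graph in $\mathcal G$ has a tuple $T$ of its own variables for which, with probability at least $1-\delta$,

$$\big(|f|\le\varepsilon \text{ on }F_0,\ \ |f|>\delta\text{ on }F_1\big)\ \Longrightarrow\ \big(|f|\le\delta\text{ on }E_0,\ \ |f|>\varepsilon\text{ on }E_1\big).$$

**Theorem 2** *Under (A1)–(A3), an anchored rule is uniformly valid if and only if it is exactly valid.*

For Case 1 of Silva (2006), with measures $A,B,C,X,Y,Z$, the premise is the pattern of tetrads and nonzero covariances in Lemma 1 of that paper. To it we add the nonzero partial covariances that exclude an observed separator. Lemmas 1 and 2 there supply latents $T_1,T_2$ with

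$$\sigma_{ij}\sigma_{T_aT_a}=\sigma_{iT_a}\sigma_{jT_a},\qquad \sigma_{AX}\sigma_{T_1T_1}\sigma_{T_2T_2}=\sigma_{AT_1}\sigma_{T_1T_2}\sigma_{XT_2}.$$

Here $i\ne j$ range over $\{A,B,C\}$ for $a=1$, and over $\{X,Y,Z\}$ for $a=2$. The rule is anchored, since an isolated $T_a$ would force $\sigma_{ij}=0$. In terms of correlations, the identities give

$$\rho_{T_1T_2}^2=\frac{\rho_{AX}^2\,\rho_{BC}\,\rho_{YZ}}{\rho_{AB}\,\rho_{AC}\,\rho_{XY}\,\rho_{XZ}}.$$

Theorem 2 therefore answers the question in Section 1. Except with small probability, when the pattern holds closely enough, this formula nearly holds for two variables of the true model.

For a different example, take $d=3$ and write $c$ for third cumulants. Suppose a DAG entails $c_{xxy}\sigma_{xx}=c_{xxx}\sigma_{xy}$. The coefficient of the third cumulant of the error of $x$ must then vanish, which gives $b_{xy}\sigma_{xx}=\sigma_{xy}$. So near-vanishing of this one constraint certifies, in the same uniform sense, that a regression coefficient is nearly causal.

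### 2.3 Finite samples

Let $R$ be the standardized cumulants of $O$, and $B$ the standardized total effects among $O$. Hats denote plug-in estimates from $N$ independent observations. Probabilities now cover both the parameters and the sample.

Let $\mathcal M(G)$ be the set of pairs $(R',B')$ generated by linear models on finite DAGs that entail every constraint on $R$ that $G$ entails. These are the rival explanations that remain even if those constraints are known exactly.

**Theorem 3** *Assume (A1)–(A3).*

*(a) Take an anchored, exactly valid rule whose premise involves only $R$, and fix $c,\delta>0$. Apply the rule when $|\hat f|\le N^{-1/4}$ on $F_0$ and $|\hat f|\ge c$ on $F_1$. The probability that it is applied although no tuple of true variables has $|f|\le\delta$ on $E_0$ tends to zero, uniformly over designs with graph in $\mathcal G$.*

*(b) Let $\mathcal F$ be a finite set of constraints on $R$, and let $\delta>0$. There are a test procedure and a sample size $N_0$ with the following property. For every design and $N\ge N_0$, with probability at least $1-\delta$, the accepted constraints are exactly the members of $\mathcal F$ entailed by some DAG of bounded size satisfying items 1–3 of Theorem 1.*

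*(c) There are confidence sets $C_N$ with $P(B\in C_N)\to1$ uniformly over all designs, such that for each fixed design*

$$\sup_{B'\in C_N}\operatorname{dist}\big((R,B'),\mathcal M(G)\big)\to0\quad\text{in probability.}$$

Part (a) needs no knowledge of the constants. Part (b) gives a search algorithm the answers of a perfect oracle for a graph that approximates the truth.

For part (c), suppose an effect is identified, in the sense that on $\mathcal M(G)$ it is a continuous function of $R'$ near $R$. Then its confidence set shrinks to the true value, while coverage remains uniform over all hidden structures. This is compatible with Robins et al. (2003) because we average over the $\xi_{uv}$.

### 2.4 The role of the assumptions

**Proposition 4** *Replace $E\xi=0$ in (A1) by $E\xi=\mu\ne0$. Take any fixed linear model, faithful or not, with $\omega_v>\kappa\mathrm{Var}(X_v)$ for all $v$. Its covariances and total effects are limits in probability of those of designs satisfying (A2). Consequently, Theorem 1 fails for $n\ge2$.*

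So centering decides the matter. With mean zero, anchored rules survive. With any other mean, random coefficients can reproduce exact cancellations.

Some prior knowledge is still allowed. If the parameters have density at most $D$ relative to the law of a design, failure probabilities grow by a factor of at most $D$. For instance, the signs of a bounded number of loadings may be fixed.

Assumption (A2) cannot simply be dropped. If $X_2$ is nearly a multiple of $X_1$, then $\sigma_{11}\sigma_{22}-\sigma_{12}^2$ nearly vanishes, but no DAG entails it.

## 3 CONCLUSION

Under (A1)–(A3), identification rules proved for exact constraints also apply to large systems in which nothing is exact. The link is a single bounded graph on real variables, to which the system is strongly faithful on a core.

Two limitations remain. The proof gives no numerical values for $K$ or $\varepsilon$, so parts (b) and (c) of Theorem 3 are existence results. We also do not know how far (A2) can be relaxed for hidden variables.

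## APPENDIX: PROOFS

We show that every sequence of designs has a subsequence converging to a countable linear model (Lemmas 1 and 2). We then show that this limit is faithful (Lemma 3). The theorems follow from these two facts.

### Paths and influence

Write $p_{uv}=s_{uv}^2$, and set $s_{uv}=\lambda_{uv}=0$ for absent edges. Rescale the variables by constants so that $E\,\mathrm{Var}(X_v)=1$. By (A1) and (A2),

$$\omega_v+\sum_u p_{uv}=1,\qquad \omega_v\ge\kappa.$$

These numbers define a backward walk. At $v$, it stops with probability $\omega_v$ and moves to $u$ with probability $p_{uv}$.

For a directed path $\pi$, let $\lambda^\pi$ and $p^\pi$ be the products along its edges. The walk from $v$ visits $u$ with probability $h(u,v)=\sum_{\pi:u\to v}p^\pi$. Paths of length $l$ ending at $v$ have total weight at most $(1-\kappa)^l$. Hence

$$\sum_u h(u,v)\le1/\kappa,\qquad h(u,v)\,h(v,i)\le h(u,i). \tag{2}$$

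Monomials with different edge sets are orthogonal. So, for any set $\Pi$ of paths ending at $v$,

$$E\Big\|\sum_{\pi\in\Pi}\lambda^\pi\,\mathbf 1_{\mathrm{start}(\pi)}\Big\|^2=\sum_{\pi\in\Pi}p^\pi, \tag{3}$$

where $\mathbf 1_u$ is a coordinate vector and the norm is that of $\ell^2$. Taking all paths gives the vector $b_{\cdot v}$, so $E\|b_{\cdot v}\|^2\le1/\kappa$.

Cumulants are given by

$$\mathrm{cum}(X_{v_1},\dots,X_{v_r})=\sum_u c_r(u)\,b_{uv_1}\cdots b_{uv_r}, \tag{4}$$

where $c_r(u)$ is the $r$th cumulant of $\sqrt{\omega_u}e_u$. These numbers are uniformly bounded, by (A3). For $r\ge2$, (4) is therefore a bounded multilinear function of the vectors $b_{\cdot v_a}\in\ell^2$, with a bound independent of the graph. All variances below are at least $\kappa$, so standardization is continuous.

For a vertex set $Z$ and $v\notin Z$, let $\Lambda_{uv}$ be the sum of $\lambda^\pi$ over paths of positive length from $u$ to $v$ whose interior lies in $Z$. Then

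$$\Lambda_{uv}=\lambda_{uv}+\sum_{z\in Z}\lambda_{uz}\Lambda_{zv}. \tag{5}$$

**Lemma 1** *Take a sequence of designs, each with a set $Z$ and vertices $v,v'\notin Z$, such that*

$$\eta=\max_{z\in Z}\big(h(z,v)+h(z,v')\big)\to0.$$

*Put $U_z=\Lambda_{zv}\Lambda_{zv'}$. Let the weights be either $a_z=\omega_z$, or $a_z=p_{uz}$ for some $u\notin Z$. Then*

$$\max_{z\in Z}|\Lambda_{zv}|\to0\qquad\text{and}\qquad\sum_{z\in Z}a_z(U_z-EU_z)\to0$$

*in probability. If $v\ne v'$, then $EU_z=0$.*

**Proof:** The last claim follows from the orthogonality of monomials.

*Step 1: no term is large.* Fix $L$ and write $\Lambda_{zv}=P_z+Q_z$, where $P_z$ collects the paths of length at most $L$. By (3),

$$EP_z^2\le h(z,v),\qquad \sum_z EQ_z^2\le(1-\kappa)^L/\kappa.$$

We use Bonami's inequality (O'Donnell, 2014, Corollary 9.6). It says that a multilinear polynomial $P$ of degree at most $L$, in independent symmetric variables of kurtosis at most $\beta$, satisfies $EP^4\le\max(\beta,9)^L(EP^2)^2$.

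Our $\xi$ need not be symmetric. However, for an independent copy $\xi'$ we have $P(\xi)=E[P(\xi-\xi')\mid\xi]$ and $EP(\xi-\xi')^2\le2^LEP(\xi)^2$. Jensen's inequality then gives $EP_z^4\le C^Lh(z,v)^2$, where $C$ depends only on $E\xi^4$.

Let $\psi(x)=\min(|x|,x^2)$. Since $\psi(\Lambda_{zv}^2)\le16P_z^4+4Q_z^2$, inequality (2) gives

$$\sum_z E\psi(\Lambda_{zv}^2)\le\frac{16C^L\eta+4(1-\kappa)^L}{\kappa}.$$

As $L$ is arbitrary, the left side tends to zero. Markov's inequality and a union bound prove the first claim. Also $\psi(U_z)\le\psi(\Lambda_{zv}^2)+\psi(\Lambda_{zv'}^2)$, so

$$\Psi=\sum_z E\psi(U_z)\to0.$$

*Step 2: a martingale.* Visit $Z$ in reverse topological order, revealing the coefficients on the edges out of each vertex. By (5), the conditional mean of $U_z$ just before $z$ is visited is

$$p_{zv}\,1\{v=v'\}+\sum_{y\in Z}p_{zy}U_y.$$

Let $D_z$ be $U_z$ minus this conditional mean. The $D_z$ are martingale differences, and

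$$U_z-EU_z=D_z+\sum_{y\in Z}p_{zy}(U_y-EU_y).$$

Iterating this identity gives

$$\sum_z a_z(U_z-EU_z)=\sum_y t_yD_y,\qquad t_y=\sum_{z\in Z}a_z\sum_{\pi:z\to y\text{ within }Z}p^\pi.$$

If $a_z=\omega_z$, then $t_y$ is the probability that the walk from $y$ stops without leaving $Z$. If $a_z=p_{uz}$, it is the probability that the walk first leaves $Z$ at $u$. In both cases $0\le t_y\le1$.

Split each $U_y$ according to whether $|U_y|\le1$, and subtract the conditional mean from each part. Use martingale orthogonality for the small parts and the triangle inequality for the large ones. This yields

$$E\Big|\sum_y t_yD_y\Big|\le\sqrt\Psi+2\Psi\to0.\qquad\square$$

### The limit model

Let $G_1,G_2,\dots$ be designs. We pass to subsequences freely.

Define the *influence* of a vertex by $w_k(u)=\sum_{i\in O}h_k(u,i)$. By (2), influences sum to at most $n/\kappa$. Label the hidden vertices $n+1,n+2,\dots$ in order of decreasing influence, and give unused labels influence zero. Then $w_k(j)\le n/(\kappa(j-n))$ for $j>n$.

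By diagonalization, $w_k(j)\to w(j)$ for every $j$. The set $J=\{j:w(j)>0\}$ is a finite or infinite initial segment containing $O$, and $\sum_jw(j)\le n/\kappa$.

If $J$ is finite, put $m_k=|J|$. In that case, read every limit $M\to\infty$ below as $M=|J|$. If $J$ is infinite, let $m_k\le|V(G_k)|$ tend to infinity so slowly that $\sum_{j\le m_k}|w_k(j)-w(j)|\to0$.

Let $Z_k$ be the set of vertices with labels above $m_k$. In both cases their largest influence tends to zero. By (2), $h_k(z,v)\le w_k(z)/w_k(v)$. Therefore, for each $v\in J$,

$$\max_{z\in Z_k}h_k(z,v)\to0,\qquad \lim_{M\to\infty}\limsup_k\sum_{M<j\le m_k}h_k(j,v)=0. \tag{6}$$

Define $\Lambda$ using $Z=Z_k$. For $u,v\le m_k$, put

$$q_k(u,v)=E\Lambda_{uv}^2,\qquad \nu_k(v)=\omega_v+\sum_{z\in Z_k}\omega_zE\Lambda_{zv}^2.$$

The first is the probability that the next vertex outside $Z_k$ on the walk from $v$ is $u$. The second is the probability that there is no such vertex. Thus $\kappa\le\nu_k(v)\le1$ and $\sum_uq_k(u,v)\le1-\kappa$.

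Diagonalize again, so that for all $u,v\in J$ the numbers $q_k(u,v)$, $\nu_k(v)$, $s_{uv}$ and $\omega_v$ converge. Call the limits $q_{uv}$, $\nu_v$, $\bar s_{uv}$ and $\bar\omega_v$. Then $q_{uv}\ge\bar s_{uv}^2$ and $\nu_v\ge\bar\omega_v\ge\kappa$.

Let $H_\infty$ have vertex set $J$, with an edge $u\to v$ whenever $q_{uv}>0$. Each edge corresponds to a path of $G_k$ for all large $k$, so $H_\infty$ has no directed cycle. Give it independent coefficients

$$\theta_{uv}=\bar s_{uv}\,\xi_{uv}+\sqrt{q_{uv}-\bar s_{uv}^2}\;g_{uv},$$

where the $g_{uv}$ are standard Gaussian. Each edge coefficient has a density, mean zero and variance $q_{uv}$.

The error at $v$ is $\sqrt{\bar\omega_v}\,e_v$ plus an independent Gaussian, with total variance $\nu_v$. Its higher cumulants are $\bar\omega_v^{r/2}\gamma_r(v)$, with the $\gamma_r(v)$ drawn as in (A3).

For $M\ge n$, let $H_M$ be the subgraph induced on $\{1,\dots,M\}$. Let $S^M$ be the array of the finite model on $H_M$ with these parameters.

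We have $\sum_uq_{uv}\le1-\kappa$, so the paths of $H_\infty$ ending at $v$ satisfy $\sum_\pi q^\pi\le1/\kappa$. The orthogonal series in (3), with $\theta,q$ in place of $\lambda,p$, therefore converges in mean square. It defines $b_{\cdot v}\in\ell^2$, and (4) then defines an array $S^\infty$. By (3) and (4), $S^M(W)\to S^\infty(W)$ in probability for every finite $W\subseteq J$.

**Lemma 2** *For every finite $W\subseteq J$, the array $S_k(W)$ of $G_k$ converges in distribution to $S^\infty(W)$.*

**Proof:** Fix $M\ge n$ with $W\subseteq\{1,\dots,M\}$. Delete the vertices $M+1,\dots,m_k$ from $G_k$, and call the resulting array $S_k^M$. In that model, for $v\le M$,

$$X_v=\sum_{u\le M}\Lambda_{uv}X_u+\zeta_v,\qquad \zeta_v=\sqrt{\omega_v}\,e_v+\sum_{z\in Z_k}\Lambda_{zv}\sqrt{\omega_z}\,e_z.$$

The matrix $(\Lambda_{uv})_{u,v\le M}$ is nilpotent. So $S_k^M(W)$ is a fixed polynomial function of this matrix and the cumulants of $\zeta$. We find their limits using Lemma 1, which applies by (6).

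*Errors.* With weights $\omega_z$, Lemma 1 shows that the covariance matrix of $\zeta$ tends to $\mathrm{diag}(\nu_v)$ in probability. The contribution of $Z_k$ to a cumulant of order $r\ge3$ is at most a constant times

$$\Big(\max_{z\in Z_k,\,v\le M}|\Lambda_{zv}|\Big)^{r-2}\sum_{z\in Z_k,\,v\le M}\Lambda_{zv}^2.$$

This tends to zero in probability, because the sum has expectation at most $M/\kappa$.

*Coefficients.* Condition on the coefficients of all edges out of $Z_k$. By (5), for each $u\le M$,

$$(\Lambda_{uv}-\lambda_{uv})_{v\le M}=\sum_{z\in Z_k}\xi_{uz}\,s_{uz}\,(\Lambda_{zv})_{v\le M}.$$

These vectors are conditionally independent for different $u$. They are also independent of the direct coefficients among $1,\dots,M$ and of the error laws.

Each is a sum of independent copies of $\xi$ times fixed vectors, whose largest length tends to zero in probability. By Lemma 1 with weights $p_{uz}$, its conditional covariance matrix tends in probability to $\mathrm{diag}_v(q_{uv}-\bar s_{uv}^2)$. Apply the Lindeberg–Feller theorem along subsequences on which these limits hold almost surely. It follows that $(\Lambda_{uv})$ converges in distribution to $(\theta_{uv})$, jointly with the error cumulants.

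Hence $S_k^M(W)\to S^M(W)$ in distribution.

*Removing the truncation.* The deletion removes exactly the paths that meet $\{M+1,\dots,m_k\}$. By (2) and (3), it changes $b_{\cdot v}$ by a vector whose mean squared length is at most

$$\kappa^{-1}\sum_{M<j\le m_k}h_k(j,v).$$

By (4) and (6), for every $t>0$,

$$\lim_{M\to\infty}\limsup_kP\big(\operatorname{dist}(S_k(W),S_k^M(W))>t\big)=0.$$

Together with $S_k^M\to S^M$ and $S^M\to S^\infty$, this proves the lemma (Billingsley, 1999, Theorem 3.2). $\square$

**Lemma 3** *Let $f$ be a constraint on a tuple from $J$, and consider the graphs $H_M$ that contain this tuple. If all of them entail $f$, then $f(S^\infty)=0$ almost surely. Otherwise $f(S^\infty)\ne0$ almost surely.*

**Proof:** The first claim follows from $S^M\to S^\infty$.

Suppose that $H_m$ does not entail $f$. Take a model on $H_m$ with $f\ne0$, and rescale its variables so that the error variances become $\nu_v$. Since $f$ is unit-free, it stays nonzero. Thus, with these variances fixed, $f$ is a nonzero polynomial in the remaining parameters. Those parameters have a joint density, so

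$$f(S^m)\ne0\quad\text{almost surely.} \tag{7}$$

We must exclude a cancellation caused by the infinitely many other vertices. Fix $M\ge m$. Group the paths ending at $v$ according to the set $A$ of edges of $H_M$ that they use. This gives a finite sum

$$b_{\cdot v}=\sum_A\theta^A\,y_{v,A}.$$

Each $y_{v,A}$ is an orthogonal series in the coefficients outside $H_M$, and $E\|y_{v,A}\|^2\le1/(\kappa q^A)<\infty$.

By (4), given those outside coefficients and the error laws, $f(S^\infty)$ is a polynomial $\Phi_M$ in the coefficients of $H_M$. The latter are independent of the conditioning and have a density. So, up to a null set, $f(S^\infty)=0$ implies that $\Phi_M$ is the zero polynomial.

Now set to zero the coefficients of all edges of $H_M$ that are not in $H_m$, leaving every other parameter unchanged. Call the resulting array $S^{m,M}$. The previous paragraph shows that

$$P\big(f(S^\infty)=0\big)\le P\big(f(S^{m,M})=0\big).$$

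A surviving path that ends in $H_m$ either lies in $H_m$ or visits a vertex above $M$. The total $q$-weight of the second kind tends to zero as $M\to\infty$. By (3) and (4), $f(S^{m,M})\to f(S^m)$ in probability. By (7), the right side of the last display tends to zero. $\square$

### The main results

**Theorem 1** (a small faithful graph).

**Proof:** Suppose the theorem fails for $\mathcal F$ and $\delta$. For each $k$, choose a design $G_k$ for which no pair $(H,W)$ works with $K=k$ and $\varepsilon=1/k$. Construct the limit model along a subsequence.

Let $I_M$ be the ideal of polynomials in $S(O)$ that vanish in all models on $H_M$. It is the kernel of a homomorphism into a polynomial ring, so it is prime. Also $I_M\supseteq I_{M+1}$, because coefficients can be set to zero. A polynomial ring in finitely many variables has no infinite strictly decreasing chain of prime ideals. So there is an $m$ with $I_M=I_m$ for all $M\ge m$. Put $W=\{1,\dots,m\}$.

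There are finitely many instances of members of $\mathcal F$ on tuples from $W$. Choose $M\ge m$ so large that:

- every instance entailed by $H_M$ is entailed by all later graphs;
- with probability greater than $1-\delta/2$, the distance from $S^\infty(W)$ to $S^M(W)$ is less than $\delta$.

Take $H=H_M$. Item 2 holds by the choice of $m$, and item 1 holds in $G_k$ for large $k$.

By Lemma 3, the instances entailed by $H$ vanish almost surely at $S^\infty$, and the others almost surely do not. Choose $\varepsilon_0>0$ such that, with probability greater than $1-\delta/2$, all the others exceed $\varepsilon_0$ in absolute value.

Consider the set of arrays on $W$ that satisfy three conditions:

- the distance to some model on $H$ is less than $\delta$;
- $|f|<\delta$ for the entailed instances;
- $|f|>\varepsilon_0$ for the other instances.

This set is open, and it contains $S^\infty(W)$ with probability greater than $1-\delta$. By Lemma 2 and the portmanteau theorem, the same is true of $S_k(W)$ for large $k$. Once also $k\ge M$ and $1/k\le\varepsilon_0$, the pair $(H,W)$ works for $G_k$. This is a contradiction. $\square$

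**Theorem 2** (exact and uniform validity agree for anchored rules).

**Proof:** Let the rule be exactly valid. Apply Theorem 1 to all the constraints in the rule. By item 1, $H\in\mathcal G$.

Suppose first that $H$ does not satisfy the exact premise. Then the approximate premise is false whenever item 4 holds, so any tuple $T$ will do.

Otherwise, exact validity gives a tuple $T$ in $H$. Delete from $H$ every edge with an endpoint outside $W$. The resulting DAG still entails $E_0$ at $T$. By item 2, it entails none of $F_1$. Its vertices outside $W$ are hidden and isolated, so anchoring forces $T$ to lie in $W$. Item 4 now gives the approximate conclusion.

Conversely, let $G\in\mathcal G$ violate exact validity. Give it unit error variances and nonzero scales small enough for (A2). By the argument for (7), every constraint that $G$ does not entail is almost surely nonzero.

There are finitely many tuples. So for some $\delta<1/2$, with probability greater than $1/2$, all non-entailed instances of the rule's constraints exceed $\delta$ in absolute value. On this event the approximate premise holds for every $\varepsilon>0$. But each tuple has either a member of $E_0$ with $|f|>\delta$ or a member of $E_1$ with $f=0$. Hence the rule is not uniformly valid. $\square$

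**Theorem 3** (finite samples).

**Proof:** By (A3) and the Marcinkiewicz–Zygmund inequality, every standardized linear combination of the errors has a bounded moment of order $2d$. So $R$ is bounded, and Chebyshev's inequality gives $\hat R-R=O_P(N^{-1/2})$ uniformly over designs. The same rate holds for $\hat f-f$, for each fixed constraint $f$ on $R$.

(a) Take any $\delta'<\min(\delta,c/2)$, and let $\varepsilon$ be given by Theorem 2 for $\delta'$. Except on an event of uniformly vanishing probability, applying the rule implies $|f|\le\varepsilon$ on $F_0$ and $|f|>\delta'$ on $F_1$. The error probability is thus at most $\delta'+o(1)$, uniformly. Let $\delta'\to0$.

(b) Let $r=|\mathcal F|$ and $\delta_0=\delta/(2r+2)$. For $j=0,\dots,r$, apply Theorem 1 with accuracy $\delta_j$. This gives a margin $\varepsilon_j$, which we may take to be at most $\delta_j$, and a graph $H^{(j)}$ for each design. Put $\delta_{j+1}=\varepsilon_j/5$.

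The $r+1$ intervals $[\varepsilon_j/2,\,2\delta_j]$ are disjoint and do not depend on the design. At least one contains none of the $r$ values $|\hat f|$. Take the first such $j$, and accept the constraints with $|\hat f|<\varepsilon_j/2$.

For large $N$, with probability at least $1-\delta$, all $r+1$ conclusions of Theorem 1 hold and all estimation errors are below $\varepsilon_r/2$. On this event an accepted constraint has $|f|<\varepsilon_j$, so $H^{(j)}$ entails it. A rejected constraint has $|\hat f|>2\delta_j$, hence $|f|>\delta_j$, so $H^{(j)}$ does not entail it.

(c) List the constraints on $R$ with rational coefficients as $f_1,f_2,\dots$. Let $\varepsilon_j$ be given by Theorem 1 for $\{f_1,\dots,f_j\}$ and $\delta=1/j$. Let $j=j(N)\to\infty$ so slowly that, for all designs, with probability at least $1-1/j$,

$$\operatorname{dist}(\hat R,R)\le1/j,\qquad |\hat f_i-f_i|\le\varepsilon_j/2\quad(i\le j). \tag{8}$$

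Accept $f_i$, for $i\le j$, when $|\hat f_i|\le\varepsilon_j/2$. Let $C_N$ consist of all $B'$ such that $(\hat R,B')$ is within $2/j$ of the pair generated by some linear model on a DAG that entails every accepted constraint.

Under (8) and the conclusion of Theorem 1, each accepted constraint has $|f_i|\le\varepsilon_j$ and is therefore entailed by $H$. Item 3 then gives $B\in C_N$. So coverage is at least $1-2/j$.

For a fixed $G$, the ideal of entailed identities among the observed cumulants is defined over the rationals and is invariant under rescaling. By Hilbert's basis theorem, finitely many of the $f_i$ generate it. For large $N$, (8) implies that all these generators are accepted. Every $B'\in C_N$ then has $(R,B')$ within $3/j$ of $\mathcal M(G)$. $\square$

**Proposition 4** (failure without centering).

**Proof:** We apply Thomson's averaging idea to edges. Replace each edge $u\to v$ of the fixed model, with coefficient $\lambda$, by $m$ paths $u\to z\to v$ through new hidden vertices of error variance one. Give the two edges of each path the scales $t$ and $\lambda/(mt\mu^2)$, where $t>0$ is fixed. Edges with $\lambda=0$ are omitted.

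The effective coefficient from $u$ to $v$ is

$$\frac{\lambda}{m\mu^2}\sum_z\xi_{uz}\xi_{zv},$$

which tends to $\lambda$ in mean square as $m\to\infty$. The extra error variance passed to $v$ has expectation $O(1/m)$.

Total effects among the original variables are multilinear in the independent effective coefficients, so they converge in mean square. The extra variance at a vertex is independent of the total effects out of that vertex. Hence the covariances converge in mean. In particular, (A2) holds at the original vertices for large $m$. It holds at the new vertices if $t$ is small.

For the last claim, take

$$X_1=aU+e_1,\qquad X_2=\beta X_1-aU+e_2,$$

where $U$ is hidden with unit variance, $a\ne0$ is small, and $\beta=a^2/(1+a^2)$. Let any other observed variables be isolated. Then $\sigma_{12}=0$, while $b_{12}=\beta\ne0$.

Suppose Theorem 1 held for the designs above, with $\mathcal F=\{\sigma_{12}\}$ and a small $\delta$. For large $m$, item 4 would force $H$ to entail $\sigma_{12}=0$. Then $H$ has no directed path from $1$ to $2$, so $b_{12}=0$ in all its models. This contradicts item 3. $\square$
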